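\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Information flow fluctuations beyond the integral fluctuation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rosinberg and Horowitz derived an integral fluctuation theorem (IFT) for the partial entropy production of coupled Langevin processes with independent noises. We strengthen it for all non-explosive diffusions with smooth coefficients and a smooth positive density. The noises may be correlated and multiplicative, provided they are nondegenerate on the subsystems considered. Read backward from the final time on its own clock, a partial entropy production is a Brownian motion with constant drift, independent of the final state. Subsystems with independent noises give independent Brownian motions, however strongly they interact. This yields an exact finite-time identity that needs no growth condition. The IFT itself holds if and only if a modified dynamics does not explode, and it fails in a steady state with cubic forces. For linear dynamics with additive noise and a nondegenerate Gaussian initial state, in any dimension and under any smooth driving, we also determine the law of the information flow. It is symmetric about its mean at all times, as Rosinberg and Horowitz conjectured for their feedback-cooling model.
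\end{abstract}

\maketitle

\section{Introduction}

The second law for one part of an interacting system contains an information flow \cite{AJM,HE}. Shiraishi and Sagawa \cite{SS} lifted this inequality to an integral fluctuation theorem (IFT) for jump processes. Rosinberg and Horowitz \cite{RH} did so for diffusions with independent noises: the partial entropy production $\Sigma$, which includes the fluctuating information flow, obeys $\langle e^{-\Sigma}\rangle=1$. For a linear model of feedback cooling they also conjectured that the information flow is distributed symmetrically about its mean at every finite time. They checked this at long times and to third order in a short-time expansion.

The IFT has since been extended to mixed jump and diffusion dynamics \cite{GFE} and to multiplicative noise \cite{OKB}, and rederived from stochastic protocols \cite{Cheung}. Joint fluctuation theorems are known for autonomous groups of subsystems \cite{Wolpert}. These relations concern a fixed time window and assume independent noises. For correlated noises, Ch\'etrite, Rosinberg, Sagawa and Tarjus \cite{CRST} obtained an averaged second law and left fluctuation relations open. Much more is known about the \emph{total} entropy production of a steady state. For diffusions its infimum is exponentially distributed \cite{NRJ}, and a random change of time turns it into a drifted Brownian motion \cite{PNRJ}. These results use a forward martingale property that a subsystem generally lacks.

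In this Letter we obtain such universal statistics for subsystems, jointly for several of them, with correlated noises and time-dependent driving (Theorem \ref{T1}). We assume only smoothness, a positive density, non-explosion and nondegenerate noise on the subsystems. The IFT of \cite{RH} is a special case, and we find its exact domain of validity. We then prove the symmetry conjecture for all nondegenerate linear Gaussian systems, together with bounds on the fluctuations (Theorem \ref{T2}).

Several ingredients come from earlier work. The random clock is that of \cite{PNRJ}, restricted to a subsystem. Backward equations and backward martingales were applied to entropy in \cite{Liu,CG,FJ}. In particular, \cite{Liu} gives a formal fixed-time IFT containing a free vector field. The other probabilistic tools are classical and are credited where they are used.

\section{Setup}

Consider the It\^o equation in $\mathbb R^d$
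\begin{equation}\label{sde}
dz_s=F_s(z_s)\,ds+\sigma_s(z_s)\,dW_s,\qquad D=\tfrac12\sigma\sigma^\top,\qquad 0\le s\le t,
\end{equation}
with $z_0$ independent of the Brownian motion $W$. Our standing hypothesis is:
\begin{quote}
(H) The coefficients $F,\sigma$ are smooth on $[0,t]\times\mathbb R^d$. The process does not explode on $[0,t]$. Its density $p_s(z)$ is smooth and positive on $[0,t]\times\mathbb R^d$.
\end{quote}
No growth condition is imposed, and $D$ may be singular. The Fokker--Planck equation is $\partial_sp=-\nabla\cdot J$, with
\begin{equation}
J=fp-D\nabla p,\qquad f=F-\nabla\cdot D,\qquad (\nabla\cdot D)_i=\textstyle\sum_j\partial_jD_{ij}.
\end{equation}
We fix a smooth vector field $r$, the reversible part of the drift, and set $\nu=J/p-r$. Overdamped systems have $r=0$, but the results hold for any choice.

A \emph{subsystem} $X$ is a set of coordinates whose block $D_{XX}$ is invertible everywhere. We write $z=(x,y)$, where $y$ collects the remaining coordinates $Y$. Marginal densities are also denoted by $p$. The noises of $X$ and $Y$ are called independent when $D_{XY}=0$.

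The cooling model of \cite{HS,RH} is
\begin{equation}\label{cool}
m\dot v=-\gamma v-\kappa y+\xi,\qquad \tau\dot y=v-y+\eta .
\end{equation}
Here $\xi$ is thermal white noise of intensity $2\gamma T$, and $\eta$ is an independent white measurement noise. In this model $x=v$ and $r=(-\kappa y/m,0)$.

\section{Information flow with correlated noises}

When the noises are correlated, a fluctuation $dx$ is accompanied on average by the displacement $dz=R\,dx$, where
\begin{equation}
R=\begin{pmatrix}1\\ D_{YX}D_{XX}^{-1}\end{pmatrix}.
\end{equation}
We attribute this whole displacement to $X$. The change of the joint stochastic entropy due to $X$, and the integrated information flow, are then
\begin{equation}\label{defI}
S^X=\int_0^t\frac{\nabla\cdot(RJ_X)}{p}\,ds-\int_0^tR^\top\nabla\ln p\circ dx,
\qquad I^X=S^X+\ln\frac{p_t(x_t)}{p_0(x_0)} .
\end{equation}
Fields are evaluated at $(s,z_s)$, and $\circ$ is the Stratonovich scalar product. We define the medium entropy production and the partial entropy production by
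\begin{align}
\Sigma^m&=\int_0^tD_{XX}^{-1}(f_X-r_X)\circ(dx-r_X\,ds)-\int_0^t\nabla\cdot(Rr_X)\,ds,\label{defm}\\
\Sigma^X&=\Sigma^m+S^X=\Sigma^m-\ln\frac{p_t(x_t)}{p_0(x_0)}+I^X .\label{defS}
\end{align}
Finally, the clock of the subsystem is
\begin{equation}
\theta^X=\int_0^t\nu_X\cdot D_{XX}^{-1}\nu_X\,ds .
\end{equation}

For $D_{XY}=0$, Eqs.~(\ref{defI})--(\ref{defS}) are the observables of \cite{RH}, with the usual medium entropy production \cite{SF,OKB}. In (\ref{cool}), $T\Sigma^m$ is the heat released to the bath. The same is true for any $D_{XY}$ if $X$ is overdamped with constant mobility and temperature and $(\nabla\cdot D)_X=0$.

The matrix $R$ cannot be omitted. Take $d=2$, $r=0$, a constant invertible $D$ with $D_{XY}\ne0$, and $F=-Dz$ in equilibrium. Then $\Sigma^X=0$. Replacing $R$ by $(1,0)^\top$ gives instead $-(D_{XY}/D_{XX})\int y\circ dx$. This variable is centered and not constant, so it violates the IFT by Jensen's inequality.

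If $R$ is constant, the new variable $y-D_{YX}D_{XX}^{-1}x$ has a noise independent of that of $x$. In general no change of variables $y\to y'(x,y)$ achieves this. It would require $R^\top\nabla y'=0$, which forces the columns of $R$ to commute as vector fields. The columns $\partial_{x_1}$ and $\partial_{x_2}+x_1\partial_y$, for example, do not commute.

\section{Fluctuation theorems}

We treat $N\ge1$ entropy productions at once, in either of two situations.
\begin{itemize}
\item[(a)] The subsystems $X_1,\dots,X_N$ satisfy $D_{X_iX_j}=0$ for $i\ne j$. We put $\Sigma_i=\Sigma^{X_i}$ and $\theta_i=\theta^{X_i}$.
\item[(b)] The subsystems are nested, $X_1\subset\dots\subset X_N$, with arbitrary noise correlations. We put $\Sigma_i=\Sigma^{X_i}-\Sigma^{X_{i-1}}$ and $\theta_i=\theta^{X_i}-\theta^{X_{i-1}}$, where the terms with $X_0$ are zero.
\end{itemize}
Any single subsystem is covered by $N=1$. Let $\Sigma_i(u)$ and $\theta_i(u)$ be the same integrals taken over $[t-u,t]$, and let
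\begin{equation}
\ell_i=\max_{0\le u\le t}\,[-\Sigma_i(u)] .
\end{equation}
Thus $\ell_i$ is the distance, at time $t$, between the accumulated entropy production and its running maximum.

For $\lambda\in\mathbb R^N$ we also need a modified dynamics. Let $h^X=(D_{XX}^{-1}\nu_X,0)\in\mathbb R^d$. Put $h_i=h^{X_i}$ in case (a) and $h_i=h^{X_i}-h^{X_{i-1}}$ in case (b). The modified process has noise matrix $\sigma$ and drift
\begin{equation}\label{mod}
F^\lambda=\bar F+2\sum_i\lambda_iDh_i,\qquad \bar F=-F+\frac2p\,\nabla\cdot(pD),
\end{equation}
with coefficients evaluated at $t-u$ when its own time is $u$. Let $\pi^\lambda(z)$ be the probability that this process, started at $z$, does not explode on $[0,t]$.

\begin{theorem}\label{T1}
Assume (H), and either (a) or (b).

(i) On an enlarged probability space there are standard Brownian motions $B_1,\dots,B_N$, independent of each other and of $z_t$, such that
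\begin{equation}\label{BM}
\Sigma_i(u)=\theta_i(u)+\sqrt2\,B_i\big(\theta_i(u)\big),\qquad 0\le u\le t .
\end{equation}

(ii) For all $a_1,\dots,a_N>0$,
\begin{equation}\label{exact}
\Big\langle\prod_{i=1}^N\Big(e^{-\Sigma_i}\,\mathbf 1_{\ell_i<a_i}+e^{a_i}\,\mathbf 1_{\ell_i\ge a_i}\Big)\,\Big|\,z_t\Big\rangle=1 .
\end{equation}

(iii) For all $\lambda\in\mathbb R^N$,
\begin{equation}\label{family}
\Big\langle\exp\sum_{i=1}^N\big[-\lambda_i\Sigma_i+\lambda_i(1-\lambda_i)\theta_i\big]\,\Big|\,z_t\Big\rangle=\pi^\lambda(z_t).
\end{equation}
The right side equals $1$ if $z\cdot F^\lambda+\operatorname{tr}D\le c(1+|z|^2)$ for some constant $c$.
\end{theorem}

The clocks depend on the trajectory, so (i) does not make the $\Sigma_i$ Gaussian or independent at a fixed time.

The proof depends on the direction in which the trajectory is read. In forward time, It\^o's formula gives
\begin{equation}
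d\Sigma^X=d\theta^X+h^X\cdot\sigma\,dW+\frac2p\,\nabla\cdot(pDh^X)\,ds .
\end{equation}
For $r=0$ and independent noises the last drift is $2\nabla_x\cdot J_X/p$, which generally survives in a steady state. It prevents the use of the arguments of \cite{NRJ,PNRJ}. In reversed time this drift cancels, and the remaining martingales are orthogonal. Complete proofs are in the Supplemental Material.

Equation (\ref{exact}) has a simple meaning in forward time. Let $q_i$ be a register that follows $dq_i=-d\Sigma_i$ and is reflected at zero, so that $q_i(t)=\max\{q_i(0)-\Sigma_i,\ \ell_i\}$.

\begin{corollary}\label{C1}
Under the hypotheses of Theorem \ref{T1}, let the $q_i(0)$ be exponential variables of mean one, independent of each other and of the trajectory. Then $(z_t,q_1(t),\dots,q_N(t))$ has density
\begin{equation}\label{product}
p_t(z)\prod_{i=1}^Ne^{-q_i},\qquad q_i\ge0 .
\end{equation}
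Moreover, for $a_i>0$,
\begin{equation}\label{tail}
\mathrm{Prob}\big(\ell_1\ge a_1,\dots,\ell_N\ge a_N\,\big|\,z_t\big)\le e^{-a_1-\dots-a_N}.
\end{equation}
Suppose also that $F,\sigma,r$ are time independent, that the process is stationary and ergodic, and that no clock rate $\dot\theta_i$ vanishes identically. Then the law of $(z_t,\ell_1,\dots,\ell_N)$ converges to (\ref{product}) in total variation as $t\to\infty$, so (\ref{tail}) is sharp.
\end{corollary}

At each time the registers are therefore independent of one another and of the state of the system that drives them. This resembles the product form of Brownian queues \cite{HW}.

We now return to the IFT. For $N=1$, set $\lambda=1$ in (\ref{family}) and let $a\to\infty$ in (\ref{exact}). Monotone convergence gives
\begin{equation}\label{IFT}
\big\langle e^{-\Sigma^X}\big\rangle=\int p_t(z)\,\pi^{1}(z)\,dz=1-\lim_{a\to\infty}e^a\,\mathrm{Prob}(\ell\ge a).
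\end{equation}
These two expressions are instances of known formulas for the mass lost by a local martingale \cite{McKean,ELY}. For independent noises, (\ref{mod}) with $\lambda=1$ is the modified dynamics of \cite{RH}, up to the reversal of velocities. Thus \emph{the IFT holds exactly when that dynamics, started from $p_t$, does not explode}. This is the case if $F$ and $r$ are affine, $\sigma$ is independent of $z$, and $p_0$ is Gaussian, because $F^\lambda$ is then affine.

The IFT was stated in \cite{RH} for arbitrary forces. In that generality it is false.

\begin{proposition}\label{P1}
Let $D$ be the $2\times2$ identity, $r=0$, $\rho=x^2+y^2$, and $F=(-x-\rho y,\,-y+\rho x)$. The standard Gaussian density is stationary, and (H) holds in this state. The total entropy production obeys the IFT, but for the subsystem $x$ one has $\langle e^{-\Sigma^X}\rangle<1$ for every $t>0$.
\end{proposition}

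The missing weight belongs to modified trajectories that reach infinity, a form of absolute irreversibility \cite{MFU}. Equations (\ref{BM}), (\ref{exact}) and (\ref{product}) remain exact in this example.

A further relation follows from the freedom to choose $r$. With $r=f$, Eq.~(\ref{defm}) reduces to $-\int\nabla\cdot(Rf_X)\,ds$. If the corresponding modified process does not explode, then
\begin{equation}\label{infoIFT}
\Big\langle\frac{p_t(x_t)}{p_0(x_0)}\exp\Big[-I^X+\int_0^t\nabla\cdot(Rf_X)\,ds\Big]\Big\rangle=1 .
\end{equation}
This extends the information IFT of \cite{RH}, which required independent noises and a force linear in $x$.

\section{Fluctuations in linear systems}

\subsection{Law of the information flow}

Suppose now that:
\begin{quote}
(L) The drift $F_s(z)$ is affine in $z$, the matrix $\sigma_s$ is independent of $z$, both are smooth in $s$, and $z_0$ is Gaussian with invertible covariance.
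\end{quote}
Then $z_s$ is Gaussian with invertible covariance $C_s$, and (H) holds. Neither stationarity nor stability is required.

Let $w=\Lambda z$, where $\Lambda$ is a $k\times d$ matrix of rank $k$, with $0\le k\le d$. Define
\begin{equation}
I^X_w=S^X+\ln\frac{p_t(w_t)}{p_0(w_0)},\qquad
\Phi=\int_0^t\operatorname{tr}\big(D_{XX}R^\top C_s^{-1}R\big)\,ds .
\end{equation}
The choice $w=x$ gives the information flow $I^X$, and $k=0$ gives $S^X$.

\begin{theorem}\label{T2}
Assume (L), let $X$ be a subsystem, and put $Q=I^X_w-\langle I^X_w\rangle$. There is a square-summable sequence $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$ such that
\begin{equation}\label{law}
Q\overset{\rm law}{=}\sum_j\varepsilon_j\,g_jg_j',\qquad
\langle e^{\lambda Q}\rangle=\prod_j(1-\lambda^2\varepsilon_j^2)^{-1/2}\quad\text{for }|\lambda|\varepsilon_1<1,
\end{equation}
where all $g_j,g_j'$ are independent standard normal variables. In particular, $Q$ and $-Q$ have the same law for every $t$. Furthermore,
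\begin{equation}\label{bounds}
\langle Q^2\rangle\le2\Phi+k,\qquad
\langle e^{\lambda Q}\rangle\le\frac{e^{\lambda^2\Phi}}{(1-\lambda^2)^{k/2}}\quad\text{for }|\lambda|<1 .
\end{equation}
For $k=0$ one has $\langle e^{Q}\rangle=\langle e^{-Q}\rangle=e^\Phi$.
\end{theorem}

The symmetry comes from two spaces of Gaussian variables. One is spanned by $w_0$ and the noise that drives $X$ forward in time. The other is spanned by $w_t$ and the noise that drives $X$ in the reversed process. We show that $Q$ is the centered quadratic form of half the difference of the orthogonal projections on these spaces. The eigenvalues of such a difference come in opposite pairs, except possibly at $\pm1$ \cite{Halmos,ASS}. The Fredholm alternative removes this exception. The $\varepsilon_j$ are the sines of the principal angles between the two spaces. A law of the form (\ref{law}) is known for the static information density of two Gaussian vectors, where the coefficients are canonical correlations \cite{HM}.

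\subsection{Feedback cooling}

Theorem \ref{T2} with $w=x=v$ proves the conjecture of \cite{RH} for the stationary state of (\ref{cool}). It also covers a harmonically trapped particle. The position carries no noise and contributes zero to the change of the joint entropy, so one takes for $w$ the pair of position and velocity.

In the stationary state of (\ref{cool}), write $\langle I^v\rangle=\bar\imath\,t$. Equation (\ref{SPhi}) below gives $\Phi=\varphi t$ with $\varphi=\bar\imath+\gamma/m$. Hence, at every time,
\begin{equation}
\mathrm{Var}(I^v)\le2\Big(\bar\imath+\frac\gamma m\Big)t+1,\qquad
\Big\langle\frac{p(v_0)}{p(v_t)}\,e^{I^v}\Big\rangle=e^{(2\bar\imath+\gamma/m)t}.
\end{equation}
The second relation is the mirror image of (\ref{infoIFT}). Applying Markov's inequality to (\ref{bounds}) and optimizing over $|\lambda|<1$ bounds the large deviations:
\begin{equation}
\limsup_{t\to\infty}\frac1t\ln\mathrm{Prob}\big(|I^v-\bar\imath t|\ge\delta t\big)\le
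\begin{cases}-\delta^2/(4\varphi),&0\le\delta\le2\varphi,\\ \varphi-\delta,&\delta\ge2\varphi.\end{cases}
\end{equation}
Equation (\ref{bounds}) also explains why the domain $|\lambda|<1.004$, found numerically in \cite{RH} for the scaled cumulant generating function, contains $(-1,1)$.

\section{Conclusion}

Under hypothesis (H), the partial entropy production of a subsystem with nondegenerate noise is a time-changed drifted Brownian motion when read backward. This gives exact joint statistics for several subsystems, with correlated noises allowed, even where the IFT fails. For linear Gaussian dynamics, the same reversal determines the law of the information flow and proves its symmetry. The exact exponential laws rely on continuous trajectories, and we make no claim about jump processes.

\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{section}{0}
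\setcounter{equation}{0}
\renewcommand{\thesection}{S\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Fluctuation relations}

\subsection{The reversed process}

Let $\bar z_u=z_{t-u}$, with its natural filtration. We claim that, under (H),
\begin{equation}\label{SM}
M_u=\bar z_u-\bar z_0-\int_0^u\bar F_{t-u'}(\bar z_{u'})\,du'
\end{equation}
is a continuous local martingale with brackets $d[M_i,M_j]=2D_{ij}\,du$. This is the time-reversal formula of \cite{HP}. We include a proof because our coefficients need not be globally Lipschitz.

Let $L=F\cdot\nabla+D:\nabla^2$, and let $L^\dagger$ be its formal adjoint, so that $\partial_sp=L^\dagger p$. For $\phi\in C_c^\infty(\mathbb R^d)$, the product rule gives
\begin{equation}
L^\dagger(p\phi)-\phi L^\dagger p=p\,\bar L\phi,\qquad \bar L=\bar F\cdot\nabla+D:\nabla^2 .
\end{equation}
Fix $0\le a<b\le t$ and $g\in C_c^\infty(\mathbb R^d)$. Multiply $F$ and $\sigma$ by a smooth, compactly supported cutoff equal to one on the ball of radius $K$. Choose $K$ so large that this ball contains the support of $\phi$. Let $\chi^K_s(z)$ be the mean of $g$ at time $b$ for the cutoff process started from $z$ at time $s$.

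The cutoff coefficients are smooth with bounded derivatives. Hence $\chi^K$ is $C^{1,2}$ and solves the backward Kolmogorov equation, with no ellipticity needed \cite[Ch.~5]{Friedman}. On the support of $\phi$ this equation is $\partial_s\chi^K=-L\chi^K$. Integration by parts gives
\begin{equation}\label{Sdual}
\frac d{ds}\int\chi^K\phi\,p\,dz=\int\chi^K\big[\phi L^\dagger p-L^\dagger(p\phi)\big]dz=-\int\chi^K\,p\,\bar L\phi\,dz .
\end{equation}

Start the cutoff process from $z_s$ with the same noise. It coincides with $z$ on the event $\max_{[0,t]}|z|<K$, whose probability tends to one. So for bounded $\psi$ we have $\int\chi^K_s\psi\,p_s\,dz\to\langle\psi(z_s)g(z_b)\rangle$, uniformly in $s$ and in $\|\psi\|_\infty\le1$. Integrating (\ref{Sdual}) over $[a,b]$ and letting $K\to\infty$ yields
\begin{equation}
\Big\langle\Big[\phi(z_a)-\phi(z_b)-\int_a^b\bar L_s\phi(z_s)\,ds\Big]g(z_b)\Big\rangle=0 .
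\end{equation}
The expression in square brackets thus has zero conditional mean given $z_b$. By the Markov property it has zero conditional mean given $(z_s)_{b\le s\le t}$. Hence $\bar z$ solves the martingale problem for $\bar L_{t-u}$. Taking $\phi$ equal to $z_i$ and to $z_iz_j$ on large balls proves the claim.

\subsection{Backward form of $\Sigma$}

For a smooth vector field $h$, define the functional, linear in $h$,
\begin{equation}
\mathcal A_u[h]=\int_{t-u}^th\circ(dz-r\,ds)+\int_{t-u}^t\frac{\nabla\cdot(pDh)}p\,ds .
\end{equation}
For $h=h^X$ we have
\begin{equation}
D_{XX}^{-1}\nu_X=D_{XX}^{-1}(f_X-r_X)-R^\top\nabla\ln p,\qquad pDh^X=R(J_X-p\,r_X).
\end{equation}
On substitution, the two terms $\pm Rr_X\cdot\nabla\ln p$ cancel. The rest is (\ref{defm}) plus $S^X$, so $\mathcal A_u[h^X]=\Sigma^X(u)$. By linearity, $\mathcal A_u[h_i]=\Sigma_i(u)$.

Both $z$ and $\bar z$ are continuous semimartingales. Their Stratonovich integrals are limits in probability of trapezoidal sums, and these sums change sign under time reversal. Therefore
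\begin{equation}
\int_{t-u}^th\circ dz=-\int_0^uh\circ d\bar z=-\int_0^uh\cdot dM-\int_0^u\Big(h\cdot\bar F+\sum_{ij}D_{ij}\partial_jh_i\Big)du' .
\end{equation}
In this display $h_i$ denotes a component of $h$. Since $\bar F=-J/p+p^{-1}\nabla\cdot(pD)$, the last integrand equals $-h\cdot J/p+p^{-1}\nabla\cdot(pDh)$. The divergence cancels in $\mathcal A_u$, leaving
\begin{equation}\label{SA}
\mathcal A_u[h]=\int_0^uh\cdot\nu\,du'-\int_0^uh\cdot dM .
\end{equation}
By continuity this holds almost surely for all $u$ at once.

The fields $h_1,\dots,h_N$ satisfy
\begin{equation}\label{Sorth}
h_i\cdot Dh_j=\delta_{ij}\,h_i\cdot\nu=\delta_{ij}\,\dot\theta_i .
\end{equation}
To see this, note that $Dh^{X'}$ and $\nu$ agree on the coordinates of $X'$. For $X\subseteq X'$ it follows that $h^X\cdot Dh^{X'}=h^X\cdot\nu=\dot\theta^X$. In case (a), this gives the diagonal terms, and the others vanish because $D_{X_iX_j}=0$. In case (b), it gives $h^{X_i}\cdot Dh^{X_j}=\dot\theta^{X_{\min(i,j)}}$, and taking differences in $i$ and $j$ yields (\ref{Sorth}).

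Put $\mathcal M_i(u)=\int_0^uh_i\cdot dM$. Equations (\ref{SA}) and (\ref{Sorth}) become
\begin{equation}\label{Skey}
\Sigma_i(u)=\theta_i(u)-\mathcal M_i(u),\qquad[\mathcal M_i,\mathcal M_j]_u=2\delta_{ij}\,\theta_i(u).
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

(i) We use Knight's theorem \cite[Ch.~V, \S1]{RY}. It states that continuous local martingales which start at zero and have zero cross-brackets are independent standard Brownian motions, each evaluated at the corresponding bracket. The Brownian motions are constructed by inverting the brackets, and are continued past the final values of the brackets by independent auxiliary Brownian motions.

Applied to $-\mathcal M_i/\sqrt2$, this gives (\ref{BM}). Now condition on any event of positive probability determined by $z_t=\bar z_0$. The local martingale property, the brackets and the construction are unchanged. So the conditional law of $(B_1,\dots,B_N)$ is again the Wiener measure, which proves independence from $z_t$.

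(ii) Let $u_i$ be the first time at which $-\Sigma_i(u)$ reaches $a_i$, and put $u_i=t$ if there is none. By (\ref{Skey}), the process
\begin{equation}
\prod_ie^{-\Sigma_i(u\wedge u_i)}
\end{equation}
is the stochastic exponential of $\sum_i\mathcal M_i(u\wedge u_i)$. It is bounded by $e^{\sum_ia_i}$, so it is a martingale. Its initial value is one, and its value at $u=t$ is the product in (\ref{exact}).

(iii) By (\ref{Skey}), the exponential in (\ref{family}) is $\mathcal E_t$, where $\mathcal E$ is the stochastic exponential of $\sum_i\lambda_i\mathcal M_i$. Let $\zeta_K$ be the first time in $[0,t]$ at which $|\bar z|\ge K$, with $\zeta_K=\infty$ if there is none. The brackets are bounded up to $t\wedge\zeta_K$, so the stopped exponential is a martingale.

Weight the paths by $\mathcal E_{t\wedge\zeta_K}$. By Girsanov's theorem, $\bar z$ then has initial density $p_t$, diffusion matrix $D$, and drift $F^\lambda$ until $\zeta_K$. The coefficients are locally Lipschitz, so the law of this stopped process is unique. For every bounded $g\ge0$ we obtain
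\begin{equation}
\big\langle g(z_t)\,\mathcal E_t\,\mathbf 1_{\zeta_K>t}\big\rangle=\int p_t(z)\,g(z)\,\mathrm{Prob}^\lambda_z(\zeta_K>t)\,dz ,
\end{equation}
where $\mathrm{Prob}^\lambda_z$ refers to the modified process started at $z$. Let $K\to\infty$. The indicator on the left increases to one, and the probability on the right increases to $\pi^\lambda(z)$. This proves (\ref{family}).

Under the growth condition in (iii), the modified generator applied to $1+|z|^2$ is at most $2c(1+|z|^2)$. We may take $c\ge0$. Stopping at $\zeta_K$ then gives $\mathrm{Prob}^\lambda_z(\zeta_K\le t)\le e^{2ct}(1+|z|^2)/(1+K^2)$, so $\pi^\lambda=1$. \hfill$\square$

\subsection{Proof of Corollary \ref{C1}}

Condition on the trajectory. If $\ell_i\ge a_i$, then $q_i(t)\ge a_i$. Otherwise $a_i+\Sigma_i>0$, and the event $q_i(t)\ge a_i$ has probability $e^{-a_i-\Sigma_i}$. These events are conditionally independent for different $i$. Equation (\ref{exact}) therefore gives
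\begin{equation}
\mathrm{Prob}\big(q_i(t)\ge a_i\text{ for all }i\,\big|\,z_t\big)=e^{-\sum_ia_i}.
\end{equation}
This is (\ref{product}). Since $\ell_i\le q_i(t)$, it also implies (\ref{tail}).

For the last statement, (\ref{BM}) shows that $\ell_i$ is the maximum of $-\vartheta-\sqrt2B_i(\vartheta)$ over $0\le\vartheta\le\theta_i$. Let $\ell_i^\infty$ be the maximum over all $\vartheta\ge0$, attained at $\vartheta_i^*$. The $\ell_i^\infty$ are exponential with mean one, and are independent of each other and of $z_t$. The time $\vartheta_i^*$ is finite almost surely, and its law does not depend on $t$. For every $K$,
\begin{equation}
\mathrm{Prob}(\ell_i\ne\ell_i^\infty)\le\mathrm{Prob}(\theta_i<K)+\mathrm{Prob}(\vartheta_i^*>K).
\end{equation}
The rate $\dot\theta_i=h_i\cdot Dh_i$ is continuous, nonnegative and not identically zero, and $p>0$. The ergodic theorem thus gives $\theta_i\to\infty$ as $t\to\infty$. Letting $t\to\infty$ and then $K\to\infty$ completes the proof. \hfill$\square$

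\subsection{Proof of Proposition \ref{P1}}

Since $z\cdot F=-\rho$, the process does not explode. The dynamics is invariant under rotations, and $\rho$ obeys the same closed equation as for the drift $-z$. So the standard Gaussian is stationary, with $\nu=\rho\,(-y,x)$.

For the whole system, the modified drift at $\lambda=1$ is $\bar F+2\nu=F$. It does not explode, and the IFT holds by (\ref{IFT}).

For the subsystem $x$, the modified drift is $(-x-\rho y,\,-y-\rho x)$. The variable $x_-=(x-y)/\sqrt2$ then satisfies
\begin{equation}
dx_-=(\rho-1)\,x_-\,du+\sqrt2\,d\beta,\qquad\rho\ge x_-^2,
\end{equation}
where $\beta$ is a standard Brownian motion. The event $\max_{[0,t]}\sqrt2|\beta|\le1$ has positive probability. On this event put $\omega=x_--\sqrt2\beta-1$, so that $x_-\ge\omega$. As long as $\omega\ge2$,
\begin{equation}
\dot\omega\ge(x_-^2-1)\,x_-\ge\tfrac34\,\omega^3 .
\end{equation}
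If $x_-(0)>3$, then $\omega$ increases and $\omega^{-2}$ decreases at rate at least $3/2$. The process explodes no later than $\frac23(x_-(0)-1)^{-2}$. For any $t>0$, this time is less than $t$ on a half-plane of initial points. Hence $\int p_t\pi^1dz<1$, and (\ref{IFT}) gives the claim. \hfill$\square$

\section{Generating functions of linear systems}

This section proves Theorem \ref{T2}. Let $n$ be the number of coordinates in $X$, and let $\sigma_X$ be the corresponding rows of $\sigma$.

\subsection{Forward and backward noises}

Put $G=(2D_{XX})^{1/2}$, a smooth deterministic function of time, and define
\begin{equation}
\psi_s=GR^\top\nabla\ln p_s(z_s),\qquad d\beta^+=G^{-1}\sigma_X\,dW,\qquad d\beta^-=d\beta^++\psi\,ds,
\end{equation}
with $\beta^\pm_0=0$. Since $\nabla\ln p_s=-C_s^{-1}(z-\langle z_s\rangle)$, the process $\psi$ is centered and Gaussian. The process $\beta^+$ is a standard Brownian motion independent of $z_0$.

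We have $F_X=J_X/p+G\psi/2$ and $\bar F_X=-J_X/p+G\psi/2$. Therefore
\begin{equation}\label{Sx}
dx-\frac{J_X}p\,ds=G\Big(d\beta^++\frac\psi2\,ds\Big),\qquad dx+\bar F_X\,ds=G\,d\beta^- .
\end{equation}
By the second identity and (\ref{SM}), $\beta^-_{t-u}-\beta^-_t=\int_0^uG^{-1}dM_X$. By L\'evy's characterization, this is a Brownian motion in the filtration of $\bar z$. So $\beta^-$ is a standard Brownian motion on $[0,t]$, independent of $z_t$.

Next write
\begin{equation}
\frac{\nabla\cdot(RJ_X)}p=\nabla\cdot\Big(\frac{RJ_X}p\Big)+\frac{J_X}p\cdot R^\top\nabla\ln p .
\end{equation}
The first term is deterministic because $J/p$ is affine. Let $\hat w_s=(\Lambda C_s\Lambda^\top)^{-1/2}(w_s-\langle w_s\rangle)$. The first identity in (\ref{Sx}) gives
\begin{equation}\label{SI}
I^X_w=\text{const}-\int_0^t\psi\cdot d\beta^+-\frac12\int_0^t|\psi|^2ds+\frac12|\hat w_0|^2-\frac12|\hat w_t|^2 .
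\end{equation}
The stochastic integral here is an It\^o integral. The Stratonovich correction is deterministic and has been included in the constant.

\subsection{A difference of two projections}

Let $\mathcal H$ be the Hilbert space of centered Gaussian variables spanned by $z_0-\langle z_0\rangle$ and $W$. Let $E=\mathbb R^k\oplus L^2([0,t];\mathbb R^n)$, and define $U_\pm:E\to\mathcal H$ by
\begin{equation}
U_+(c,\phi)=c\cdot\hat w_0+\int_0^t\phi\cdot d\beta^+,\qquad
U_-(c,\phi)=c\cdot\hat w_t+\int_0^t\phi\cdot d\beta^- .
\end{equation}
Both maps are isometries, by the independence properties just shown. Their difference is a finite-rank map plus the map $\phi\mapsto\int\phi\cdot\psi\,ds$. The latter has squared Hilbert--Schmidt norm $\int\langle|\psi|^2\rangle ds<\infty$, so $U_--U_+$ is compact. Let $P_\pm=U_\pm U_\pm^*$ be the orthogonal projections on the two ranges.

We use the spectral representation of the second Wiener chaos \cite[Ch.~6]{Janson}. Suppose $Q$ is an $L^2$ limit of centered quadratic forms in elements of $\mathcal H$. Then $\alpha\mapsto\langle Q\alpha^2\rangle$ is the quadratic form of a self-adjoint Hilbert--Schmidt operator $A$ on $\mathcal H$, and
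\begin{equation}\label{Schaos}
Q=\frac12\sum_j\mu_j(\alpha_j^2-1),
\end{equation}
where the $\mu_j$ are the eigenvalues of $A$ and the $\alpha_j$ are orthonormal eigenvectors.

The variable $Q=I^X_w-\langle I^X_w\rangle$ is such a limit, by approximating (\ref{SI}) with Riemann sums. To find $A$, fix $\alpha\in\mathcal H$ and put $\psi^\alpha_s=\langle\alpha\psi_s\rangle$. Define $b^\alpha\in L^2$ by $\langle\alpha\beta^+_s\rangle=\int_0^sb^\alpha ds'$. Then
\begin{equation}
U_+^*\alpha=\big(\langle\alpha\hat w_0\rangle,\ b^\alpha\big),\qquad U_-^*\alpha=\big(\langle\alpha\hat w_t\rangle,\ b^\alpha+\psi^\alpha\big).
\end{equation}
Wick's formula gives $\mathrm{Cov}(\alpha'\alpha'',\alpha^2)=2\langle\alpha\alpha'\rangle\langle\alpha\alpha''\rangle$ for $\alpha',\alpha''\in\mathcal H$. Applying it to the Riemann sums and passing to the limit, we find
\begin{align}
\langle Q\alpha^2\rangle&=-\int_0^t\big(2\psi^\alpha\cdot b^\alpha+|\psi^\alpha|^2\big)ds+|\langle\alpha\hat w_0\rangle|^2-|\langle\alpha\hat w_t\rangle|^2\nonumber\\
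&=\|U_+^*\alpha\|^2-\|U_-^*\alpha\|^2 .
\end{align}
Hence $A=P_+-P_-$.

\subsection{Pairing of the eigenvalues}

The operator $V=U_-^*U_+=1-U_-^*(U_--U_+)$ is a contraction on $E$ and differs from the identity by a compact operator. So $V^*V$ has an orthonormal basis of eigenvectors $e_j$, with eigenvalues $c_j^2$, where $0\le c_j\le1$.

For $c_j>0$, set $e_j'=Ve_j/c_j$. These vectors form an orthonormal basis of $(\ker V^*)^\perp$. By the Fredholm alternative, $\ker V$ and $\ker V^*$ have the same finite dimension. We can therefore label an orthonormal basis $e_j'$ of $\ker V^*$ by the indices with $c_j=0$.

Now $(U_+e_j)$ and $(U_-e_j')$ are orthonormal bases of the ranges of $P_+$ and $P_-$, and
\begin{equation}
\big\langle(U_+e_i)(U_-e_j')\big\rangle=c_j\,\delta_{ij}.
\end{equation}
The spaces spanned by the pairs $\{U_+e_j,U_-e_j'\}$ are mutually orthogonal, and $A$ vanishes on the orthogonal complement of their sum. On the $j$th space, $A$ is the difference of the projections on two unit vectors with scalar product $c_j$. It vanishes there if $c_j=1$. Otherwise its eigenvalues are $\pm\varepsilon_j$, with $\varepsilon_j=(1-c_j^2)^{1/2}$.

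Arrange the positive $\varepsilon_j$ in decreasing order, adding zeros if there are finitely many. Equation (\ref{Schaos}) becomes
\begin{equation}
Q=\frac12\sum_j\varepsilon_j\big(\alpha_{j,+}^2-\alpha_{j,-}^2\big)=\sum_j\varepsilon_j\,g_jg_j',
\qquad g_j,\ g_j'=\frac{\alpha_{j,+}\pm\alpha_{j,-}}{\sqrt2}.
\end{equation}
Given all $g_j'$, the variable $Q$ is centered Gaussian with variance $\sum_j\varepsilon_j^2g_j'^2$. Its law is therefore symmetric, and
\begin{equation}
\langle e^{\lambda Q}\rangle=\prod_j\big\langle e^{\lambda^2\varepsilon_j^2g_j'^2/2}\big\rangle .
\end{equation}
This equals the product in (\ref{law}) if $|\lambda|\varepsilon_1<1$, and is infinite otherwise.

\subsection{Bounds}

First take $k=0$, and denote the corresponding quantities by $Q^0$, $A^0$ and $\varepsilon_j^0$. Apply Theorem \ref{T1} with $r=F$. Then $\Sigma^m=-\int\nabla\cdot(RF_X)\,ds$ is deterministic, and $\nu_X=-D_{XX}R^\top\nabla\ln p$ gives $\langle\theta^X\rangle=\Phi$. The local martingale in (\ref{Skey}) has an integrable bracket, so its mean is zero. Hence $\langle\Sigma^X\rangle=\Phi$, that is,
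\begin{equation}\label{SPhi}
\Phi=\langle S^X\rangle-\int_0^t\nabla\cdot(RF_X)\,ds,\qquad\Sigma^X=Q^0+\Phi .
\end{equation}
The modified drift is affine, so (\ref{family}) gives $\langle e^{-Q^0}\rangle=e^\Phi$. By symmetry, $\langle e^{Q^0}\rangle=e^\Phi$ as well. Finiteness of this average forces $\varepsilon_1^0<1$, and (\ref{law}) at $\lambda=1$ reads
\begin{equation}\label{Ssum}
-\frac12\sum_j\ln\big[1-(\varepsilon_j^0)^2\big]=\Phi .
\end{equation}

For general $k$, let $\Pi_0$ and $\Pi_t$ be the projections on the spans of the components of $\hat w_0$ and $\hat w_t$. Then $A=A^0+\Pi_0-\Pi_t\le A^0+\Pi_0$. Since $\Pi_0$ has rank $k$, the min-max principle gives $\varepsilon_{j+k}\le\varepsilon_j^0$. The first $k$ coefficients are at most one. Using $\varepsilon^2\le-\ln(1-\varepsilon^2)$ and (\ref{Ssum}),
\begin{equation}
\langle Q^2\rangle=\sum_j\varepsilon_j^2\le k+2\Phi .
\end{equation}
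For $|\lambda|<1$ and $0\le\varepsilon<1$, convexity gives $-\ln(1-\lambda^2\varepsilon^2)\le-\lambda^2\ln(1-\varepsilon^2)$. Hence
\begin{equation}
\ln\langle e^{\lambda Q}\rangle\le-\frac k2\ln(1-\lambda^2)+\lambda^2\Phi ,
\end{equation}
which completes the proof of Theorem \ref{T2}. \hfill$\square$

\end{document}
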